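# A SHORT PROOF OF THE ASYMPTOTIC PROPERTIES OF DATA-DRIVEN SOBOLEV TESTS OF UNIFORMITY

Claude

*Autonomous unpublished manuscript*

A short proof is given of Jupp's results that, on any compact connected Riemannian manifold, the data-driven Sobolev statistic is asymptotically chi-squared under uniformity and yields a test consistent against all alternatives. No upper limit is placed on the selected order. The only spectral estimate needed is a crude pointwise bound, which is proved from the maximum principle.

**1. Introduction.** Each of Giné's [4] Sobolev tests of uniformity on a compact Riemannian manifold depends on a choice of weights for the eigenspaces of the Laplacian. Jupp [6] proposed giving equal weight to the first $k$ eigenspaces and letting the data select $k$ by a version of Schwarz's [13] rule. This extended the tests of Ledwina [8] on the interval and of Bogdan, Bogdan and Futschik [1] on the circle. He showed that under uniformity the selected order is 1 with probability tending to one, deduced a chi-squared limit, and proved consistency. The first of these results is the substantial one, since the selection ranges over all positive integers. Reverbel [12] has recently used it to study contiguous alternatives on spheres. The present author knows of no proof in this generality other than that in [6].

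That proof applies Chebyshev's inequality to the whole score statistic along geometrically growing blocks of eigenvalues. The variance includes a contribution from the diagonal terms of the statistic, and Hörmander's [5] local Weyl law with remainder is used to make these contributions summable. Weyl's formula controls the sizes of the blocks. The possibility that no finite order is selected is excluded separately, by an off-diagonal estimate for the spectral function obtained from finite propagation speed.

The proof given here keeps Jupp's use of monotonicity and Chebyshev's inequality, but rests on the observation that the diagonal terms need not be concentrated. It is enough that they are at most a constant times the dimension of the model, because the penalty is $\log n$ times that dimension. What remains is a sum of orthonormal random variables. If the blocks are defined by dimension rather than by eigenvalue, then a single geometric series deals with all orders at once, including the infinite one. Thus the local Weyl law, Weyl's formula and the off-diagonal estimate are all dispensed with.

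Section 2 describes the tests and proves the bound on the diagonal terms. Section 3 proves Theorems 3.1–3.3 of [6] under their original hypotheses. Section 4 treats homogeneous sample spaces, for which the bound is trivial. The Appendix gives a short proof of Jupp's supplementary result on finiteness of the selected order in samples of fixed size; this is not used in Section 3.

The background facts used, namely Bochner's formula and the basic properties of eigenfunction expansions, can be found in [11] and [2].

## 2. Data-driven Sobolev tests of uniformity.

2.1. *Score statistics.* Throughout, $M$ is a compact connected Riemannian manifold of dimension $m\ge1$ without boundary, $\mu$ is its normalized volume measure, and $\Delta=\operatorname{div}\nabla$. Let $\lambda_1<\lambda_2<\cdots$ be the distinct positive eigenvalues of $-\Delta$, with eigenspaces $E_1,E_2,\ldots$, and let $\nu_k$ be the dimension of $E_1\oplus\cdots\oplus E_k$. Choose real eigenfunctions $f_1,f_2,\ldots$, orthonormal in $L^2(M,\mu)$, such that the first $\nu_k$ of them span this sum for every $k$. Write $\gamma_j$ for the eigenvalue of $f_j$. Each $f_j$ has mean zero under $\mu$.

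For independent identically distributed observations $x_1,\ldots,x_n$ on $M$, the score statistic of order $k$ is

$$
S_k=n\sum_{j=1}^{\nu_k}\bar f_j^{\,2},\qquad\text{where }\ \bar f_j=\frac1n\sum_{a=1}^n f_j(x_a). \tag{2.1}
$$

It is nonnegative and nondecreasing in $k$.

2.2. *Selection of the order.* Put

$$
B_S(k)=S_k-\nu_k\log n .
$$

The selected order $\hat k$ is the smallest maximizer of $B_S$ over all positive integers, with $\hat k=\infty$ if there is no maximizer. Uniformity is rejected when $S_{\hat k}$ is large. So that the statistic is always defined, put $S_\infty=\sup_k S_k$. This convention is discussed in Section 2.4.

2.3. *A bound on the spectral function.* The following inequality is well known; for example, it follows from [5]. The direct proof below adapts an argument given by Judge and Lyons [7] for homogeneous spaces. The gradient bound that they obtain from homogeneity is supplied here by the maximum principle, in the manner of Li and Yau [9]. The last step is the classical test-function bound for eigenvalues.

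PROPOSITION 2.1. *There is a constant $A$, depending only on $M$, such that*

$$
\sum_{j=1}^{\nu_k}f_j(x)^2\le A\nu_k\qquad\text{for all }k\ge1\text{ and }x\in M. \tag{2.2}
$$

PROOF. By compactness, there are constants $\kappa\ge1$ and $c>0$ such that $\operatorname{Ric}\ge-\kappa$ and every ball of radius $s\le1$ has $\mu$-measure at least $cs^m$. Fix $k$ and put

$$
F=\sum_{j=1}^{\nu_k}f_j^2,\qquad G=\sum_{j=1}^{\nu_k}|\nabla f_j|^2,\qquad L=\lambda_k+\kappa .
$$

Let $F$ attain its maximum $F^*$ at $x^*$. Summing the identities

$$
\tfrac12\Delta f_j^2=|\nabla f_j|^2-\gamma_jf_j^2,\qquad
\tfrac12\Delta|\nabla f_j|^2=|\operatorname{Hess}f_j|^2-\gamma_j|\nabla f_j|^2+\operatorname{Ric}(\nabla f_j,\nabla f_j),
$$

the second of which is Bochner's formula, gives $\frac12\Delta F\ge G-LF$ and $\frac12\Delta G\ge-LG$. Hence

$$
\tfrac12\Delta(G+2LF)\ge L(G-2LF).
$$

Where $G+2LF$ is maximal, the left-hand side is nonpositive, so that $G+2LF\le4LF$ at that point. Therefore $G\le4LF^*$ everywhere.

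The function $u=\sum_{j\le\nu_k}f_j(x^*)f_j$ satisfies $u(x^*)=\int u^2\,d\mu=F^*$. By the Cauchy–Schwarz inequality, $|\nabla u|\le(F^*G)^{1/2}\le2\sqrt L\,F^*$. Thus $u\ge F^*/2$ on the ball of radius $(16L)^{-1/2}$ about $x^*$. Integrating $u^2$ over this ball gives $F^*\ge c(16L)^{-m/2}(F^*/2)^2$, that is,

$$
F^*\le 4c^{-1}(16L)^{m/2}. \tag{2.3}
$$

It remains to bound $\lambda_k$. Fix a closed cube in a coordinate chart, put $q=\lfloor\nu_k^{1/m}\rfloor+1$, and cut the cube into $q^m$ equal subcubes. Inside each subcube place a rescaled copy of one fixed smooth bump function. The supports are disjoint and the metric on the cube is comparable to the Euclidean metric, so every linear combination $v$ of these copies satisfies

$$
\int|\nabla v|^2\,d\mu\le Cq^2\int v^2\,d\mu,
$$

with $C$ independent of $q$. The constants and $E_1,\ldots,E_{k-1}$ span a space of dimension at most $\nu_k<q^m$, so some nonzero $v$ is orthogonal to this space. For this $v$, the left-hand side is at least $\lambda_k\int v^2\,d\mu$. Hence $\lambda_k\le Cq^2\le4C\nu_k^{2/m}$, and substituting $L\le(4C+\kappa)\nu_k^{2/m}$ in (2.3) gives (2.2). □

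2.4. *Finiteness of the selected order.* The next result contains Proposition 2.2 of [6]. It serves only to show when the convention on $S_\infty$ comes into play, and its proof is deferred to the Appendix.

PROPOSITION 2.2. *For any points $x_1,\ldots,x_n$ of $M$, put $\rho=n^{-1}\#\{(a,b):x_a=x_b\}$. Then $S_k/\nu_k\to\rho$ as $k\to\infty$. Consequently, $\hat k<\infty$ if $\rho<\log n$, and $\hat k=\infty$ if $\rho>\log n$.*

For a distribution without atoms, $\rho=1$ almost surely, so that $P(\hat k=\infty)=0$ for $n\ge3$. For a distribution with an atom, $\rho$ grows linearly in $n$, so that almost surely $\hat k=\infty$ for all large $n$. Some convention is therefore needed for consistency against *all* alternatives to have a meaning.

## 3. Asymptotic properties.

Put $\delta=1-\nu_1/\nu_2>0$.

THEOREM 3.1. *If the observations are uniformly distributed, then $P(\hat k=1)\to1$ as $n\to\infty$. More precisely, whenever $\delta\log n>2A$,*

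$$
P(\hat k\ne1)\le\frac{16}{(\delta\log n-2A)^2}. \tag{3.1}
$$

PROOF. Expanding the squares in (2.1) and applying (2.2) to the diagonal terms gives

$$
S_k\le A\nu_k+W_k,\qquad\text{where }\ W_k=\frac2n\sum_{a<b}\sum_{j=1}^{\nu_k}f_j(x_a)f_j(x_b).
$$

The observations are independent and the $f_j$ are orthonormal with mean zero, so the $\binom n2\nu_k$ products in $W_k$ are orthonormal random variables. Hence $E[W_k^2]\le2\nu_k$.

Put $y=\frac12\delta\log n-A>0$. For each integer $r$ with $2^r\ge\nu_1$, let $k(r)$ be the largest $k$ with $\nu_k\le2^r$. By Chebyshev's inequality,

$$
P\bigl(W_{k(r)}>2^ry\text{ for some }r\bigr)\le\sum_{r=0}^\infty\frac{2\cdot2^r}{4^ry^2}=\frac4{y^2},
$$

which is the right-hand side of (3.1). Suppose that this event does not occur. Given $k\ge2$, choose $r$ with $\nu_k\le2^r<2\nu_k$. Then $k\le k(r)$, and so

$$
S_k\le S_{k(r)}\le2^r(A+y)<\delta\nu_k\log n\le(\nu_k-\nu_1)\log n .
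$$

Thus $B_S(k)<-\nu_1\log n\le B_S(1)$ for every $k\ge2$, which means that $\hat k=1$. □

The order $(\log n)^{-2}$ in (3.1) is the same as that obtained in [6]. The null distribution follows as it does there.

THEOREM 3.2. *If the observations are uniformly distributed, then $S_{\hat k}$ converges in distribution to $\chi^2_{\nu_1}$ as $n\to\infty$.*

PROOF. By the central limit theorem, $\sqrt n(\bar f_1,\ldots,\bar f_{\nu_1})$ is asymptotically standard normal, so $S_1$ is asymptotically $\chi^2_{\nu_1}$. By Theorem 3.1, $P(S_{\hat k}=S_1)\to1$. □

Consistency can be obtained without studying the distribution of $\hat k$.

THEOREM 3.3. *Under any distribution other than $\mu$, $S_{\hat k}\to\infty$ almost surely as $n\to\infty$. In particular, the data-driven test is consistent against every alternative.*

PROOF. The eigenfunction expansion of a smooth function converges uniformly, so a probability measure under which every $f_j$ has mean zero is equal to $\mu$. Hence some $f_j$ has nonzero mean. Fix $K$ with $\nu_K\ge j$. Since $S_{\hat k}\ge\sup_kB_S(k)$, whether or not $\hat k$ is finite,

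$$
S_{\hat k}\ge B_S(K)\ge n\bar f_j^{\,2}-\nu_K\log n .
$$

The right-hand side tends to infinity almost surely, by the strong law of large numbers. By Theorem 3.2, the critical values at any fixed level remain bounded, and so the power tends to one. □

**4. Examples: homogeneous spaces.** The left-hand side of (2.2) does not depend on the choice of orthonormal basis of $E_1\oplus\cdots\oplus E_k$, and so it is invariant under isometries. If the isometries act transitively on $M$, then it is constant, and equal to its mean $\nu_k$. Thus (2.2) holds with $A=1$. For spheres, projective spaces and $SO(3)$, which are the sample spaces worked out in [6], this remark and Section 3 form a complete proof, with no spectral estimate at all.

## APPENDIX: PROOF OF PROPOSITION 2.2

The argument is the standard derivation of Weyl's formula from the heat kernel, with weights attached to the eigenvalues. It uses two classical facts.

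(i) As $t\downarrow0$, the heat kernel $p_t(x,x')=1+\sum_je^{-\gamma_jt}f_j(x)f_j(x')$ satisfies $t^{m/2}p_t(x,x)\to c_M$ uniformly in $x$, where $c_M=(4\pi)^{-m/2}\operatorname{vol}(M)$, and $t^{m/2}p_t(x,x')\to0$ for $x\ne x'$. See [10] or Chapter VI of [2].

(ii) If $w_j\ge0$ and $t^{m/2}\sum_jw_je^{-\gamma_jt}\to w\in(0,\infty)$ as $t\downarrow0$, then $\sum_{\gamma_j\le T}w_j\sim wT^{m/2}/\Gamma(m/2+1)$ as $T\to\infty$. This is Karamata's theorem; see Section XIII.5 of [3].

By (i),

$$
t^{m/2}\sum_j n\bar f_j^{\,2}e^{-\gamma_jt}=\frac{t^{m/2}}n\sum_{a,b}\{p_t(x_a,x_b)-1\}\to\rho c_M
$$

and

$$
t^{m/2}\sum_je^{-\gamma_jt}=t^{m/2}\int\{p_t(x,x)-1\}\,d\mu(x)\to c_M .
$$

Applying (ii) to both sums with $T=\lambda_k$ and dividing gives $S_k/\nu_k\to\rho$. Hence $B_S(k)/\nu_k\to\rho-\log n$. If this limit is negative, then $B_S(k)\to-\infty$ and $B_S$ has a maximizer. If it is positive, then $B_S(k)\to\infty$ and there is none. □
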